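# Index2Sort in Rounds: Tight Fibonacci and Pell Trade-offs for Sorting with Comparisons and an Opaque Static Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Index2Sort sorts $n$ keys with $O(n)$ expected comparisons and calls to an opaque static index, but it issues them in $\Omega(\log n)$ dependent rounds. We determine how far this dependence can be reduced. In our model, keys are distinct and accessible only through comparisons and exact rank queries, and an index can be built only on keys already known to be in order. For every $r\ge1$, the optimal expected work of a randomized $r$-round algorithm is $\Theta(n^{1+1/(F_{r+2}-1)})$, where $F_j$ is the $j$-th Fibonacci number and the constants are absolute. Linear work therefore takes $\log_\varphi\log n\pm O(1)$ rounds, where $\varphi$ is the golden ratio. If all index calls are scheduled before the input is seen, which lets the i.i.d. guarantees of learned indexes transfer, the tight bound has Pell-type numbers in place of Fibonacci numbers. For deterministic algorithms with $r\le\frac14\log n$, the optimal work is $\Theta(rn^{1+1/r})$. Thus neither randomization nor an index alone improves the classical exponent $1+1/r$, while together they make it approach $1$ exponentially fast.

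## 1 Introduction

A static index answers rank queries on a sorted array. Index2Sort (Anonymous, n.d.) turns any such index into a sorting algorithm without looking inside it. If construction costs $C(n)$ per key and a query costs $Q(n)$, the algorithm runs in expected time $O(nC(n)+nQ(n))$. With a constant-time index this is linear, so total work leaves no room for asymptotic improvement.

The dependence between the calls does leave room. An index needs sorted input, so Index2Sort sorts half of the keys before it indexes them, and this creates a logarithmically long chain of calls. The length of that chain matters whenever queries are evaluated in batches or in parallel. It also measures how much of the circularity between sorting and indexing is inherent.

The theory of sorting in rounds does not settle this. With comparisons alone, the optimal randomized work for fixed $r$ is $\Theta(n^{1+1/r})$ (Alon et al., 1986; Alon & Azar, 1988). A rank query can reveal far more than a comparison, but its power depends on what earlier rounds have sorted.

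We therefore ask two questions. (1) How much work does sorting with an opaque index require in $r$ rounds? (2) Does the answer change if indexed keys and queries must be chosen independently of the data, as they are in Index2Sort?

We answer both up to absolute constant factors, in the model of Section 2:

- **A Fibonacci algorithm.** We index a sample one round *before* it is sorted, by covering most of it with lists whose order is already known. This gives expected work $O(n^{1+1/(F_{r+2}-1)})$.
- **A matching lower bound.** It holds for uniformly random input, error probability $1/3$, and free index construction.
- **The price of oblivious index use.** If the index calls are fixed in advance, the optimal exponent follows a Pell recurrence. It first differs from the unrestricted optimum at four rounds.
- **The need for randomness.** A deterministic algorithm cannot improve the exponent $1+1/r$ for $r\le\frac14\log n$, even with an index.

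Section 2 defines the model and Section 3 gives the algorithms and theorems. Sections 4–6 cover related work, limitations and conclusions. All proofs are in Appendix A.

## 2 Preliminaries

**Sorting and indexing.** The input consists of $n\ge8$ distinct keys, which the algorithm refers to by their positions. The *rank* of $x$ in a set $T$ is $|\{y\in T:y<x\}|$. An algorithm can compare two keys, build an index on a list of keys, or query the rank of a key in an index. It has no other access to key values.

A list must be increasing whenever an index is built on it, for every input and every outcome of the coins. Equivalently, earlier answers must imply its order. Indexes remain available once built.

**Rounds and work.** In one round, the algorithm builds any number of indexes and submits a batch of comparisons and rank queries. It then receives all the answers. Comparisons and rank queries are together called *probes*. The *work* is the number of probes plus the total length of the indexed lists. As in Valiant (1975), other computation is free, although our algorithms need only time proportional to their work.

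**Oblivious index use.** An algorithm is *index-oblivious* if its coins alone determine the key set and round of every construction, and the index, key and round of every rank query. Comparisons may be adaptive. On i.i.d. input, every indexed set is then an i.i.d. sample, and every query key outside it is independent of it. Index2Sort has this form when each bucket is sorted by one round of all-pairs comparisons.

**Two sequences.** Logarithms are to base 2 unless marked, and $\varphi=(1+\sqrt5)/2$. Let $F_1=F_2=1$ and $F_j=F_{j-1}+F_{j-2}$. Let
$$G_{-2}=G_{-1}=G_0=1,\qquad G_1=2,\qquad G_j=2G_{j-2}+G_{j-4}\quad(j\ge2).$$
The sequence $G_1,G_2,\ldots=2,3,5,7,12,17,29,\ldots$ interleaves two solutions of the Pell recurrence, so $G_r=\Theta((1+\sqrt2)^{r/2})$.

## 3 Method: Sorting with an Index in Rounds

### 3.1 Algorithms

Both algorithms begin by shuffling the input. A *prefix of size $m$* consists of the first $\lfloor m\rfloor$ shuffled keys and may be empty. A *gap* of a set $T$ is a maximal set of input keys outside $T$ that have the same rank in $T$.

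**Algorithm 1 (transversal indexes).** Keys taken from different gaps have a known order, even though no gap is sorted. We can therefore index them at once. Put
$$q=\frac{\log n}{F_{r+2}-1},\qquad e_j=(F_{j+2}-1)q+j,\qquad n_t=n2^{-e_{r-t}}\quad(0\le t\le r).$$
Let $S_t$ be the prefix of size $n_t$, let $k_t=\lceil4n_t/n_{t-1}\rceil$, and let $T_0=\emptyset$. Before round $t$, the rank in $T_{t-1}$ of every key of $S_t$ is known. Round $t<r$ proceeds as follows.

1. In each gap of $T_{t-1}$, select the $k_t$ earliest keys of $S_t$, or all of them if there are fewer. Add the selected keys to $T_{t-1}$ to form $T_t$.
2. For $i=1,\ldots,k_t$, list the $i$-th selected key of every gap that has one, in gap order.
3. Build an index on each of these lists and on $T_{t-1}$, omitting empty lists.
4. Query every key of $S_{t+1}$ in each of these indexes. The sum of its answers is its rank in $T_t$.

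In round $r$, compare all pairs that share a gap of $T_{r-1}$.

**Algorithm 2 (oblivious indexes).** Here we spend a separate round sorting the lists that will be indexed. Put
$$q=\frac{\log n}{G_r-1},\qquad m_j=n2^{-(G_j-1)q-\max(j,0)},\qquad w_j=n2^{q+4-j}.$$
Let $U_j$ be the prefix of size $m_j$, for $-2\le j\le r$. When $j=r,r-2,\ldots$ rounds remain, the rank in $U_j$ of every key of $U_{j-2}$ is known. If $j\ge2$, perform two rounds.

1. Split $U_{j-2}$ into groups by position modulo $g_j=\lceil w_j/m_{j-4}\rceil$. Compare all pairs that share both a group and a gap of $U_j$.
2. Index every nonempty group. Query each key of $U_{j-4}$ in every indexed group that does not contain it. This yields its rank in $U_{j-2}$.

If $j=1$, compare all pairs that share a gap of $U_1$.

### 3.2 Theorems on Rounds and Work

**The general trade-off.** All constants below are independent of $n$ and $r$.

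**Theorem 3.1.** *Let $r\ge1$.*

*(a) Algorithm 1 always sorts in $r$ rounds. On every input, it indexes lists of total length at most $n$ and makes at most $28\,n^{1+1/(F_{r+2}-1)}$ expected probes.*

*(b) Suppose a randomized $r$-round algorithm sorts i.i.d. uniform keys in $[0,1]$ with probability at least $2/3$. Then it makes at least $\frac1{768}n^{1+1/(F_{r+2}-1)}$ expected probes on that distribution.*

Round $t$ of Algorithm 1 costs about $n_tn_{t+1}/n_{t-1}$. Balancing these costs gives the Fibonacci recurrence in the exponents.

For the lower bound, we observe the algorithm just to the right of a random point $z$. There a rank query acts as a single comparison, with the first indexed key beyond $z$. The algorithm does not know $z$, so it cannot concentrate its probes nearby. We track whether it has compared two keys within distances $\eta_t$ and $\eta_{t+1}$ of $z$ by round $t$. The chance that this first happens in round $t$ is $O(\eta_t\eta_{t+1}/\eta_{t-1})$ per probe. For $\eta_t=1/n_t$, this is the reciprocal of the algorithm's cost. The proofs are in Appendices A.1 and A.2.

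**Under oblivious index use.** The lists of Algorithm 1 depend on the data, so a guarantee for i.i.d. samples need not apply to them. Fixing the index calls in advance avoids this problem, at the following price.

**Theorem 3.2.** *Let $r\ge1$.*

*(a) Algorithm 2 is index-oblivious and always sorts in $r$ rounds. On every input, it indexes lists of total length at most $2n$ and makes $O(n^{1+1/(G_r-1)})$ expected probes.*

*(b) Every index-oblivious algorithm satisfying the hypothesis of Theorem 3.1(b) makes $\Omega(n^{1+1/(G_r-1)})$ expected probes on that distribution.*

A list scheduled for round $t$ must be sorted however round $t-1$ turns out. Near $z$, this forces a clique of comparisons among its unresolved keys. Accounting for these cliques gives the Pell recurrence (Appendix A.3).

**Without randomization.**

**Theorem 3.3.** *For $1\le r\le\frac14\log n$, the optimal worst-case work of deterministic $r$-round sorting is $\Theta(rn^{1+1/r})$. The lower bound counts only probes.*

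Here the classical independent-set adversary extends to rank queries (Appendix A.4).

### 3.3 Derived Computational Guarantees

| Algorithm class | $r=1$ | $2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|---|
| Randomized, no index (known) | 2 | 3/2 | 4/3 | 5/4 | 6/5 | 7/6 |
| Deterministic, with index | 2 | 3/2 | 4/3 | 5/4 | 6/5 | 7/6 |
| Randomized, index-oblivious | 2 | 3/2 | 5/4 | 7/6 | 12/11 | 17/16 |
| Randomized, with index | 2 | 3/2 | 5/4 | 8/7 | 13/12 | 21/20 |

Table 1: The exponent of $n$ in the optimal work.

**Linear work.** The factor $n^{1/(f-1)}$ is bounded exactly when $f=\Omega(\log n)$. Theorems 3.1 and 3.2 therefore give the following.

**Corollary 3.4.** *In the model of Section 2, the number of rounds necessary and sufficient for $O(n)$ expected work is*
$$\log_\varphi\log n\pm O(1)\approx1.440\log\log n.$$
*For index-oblivious algorithms it is*
$$2\log_{1+\sqrt2}\log n\pm O(1)\approx1.573\log\log n.$$
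*The additive terms depend only on the constant in the work bound.*

**Distribution-free indexes.** Suppose that, for every sorted list of length $m$ and every query, construction takes expected time $O(mC(m))$ and a query takes expected time $O(Q(m))$. Assume that $C$ and $Q\ge1$ are nondecreasing. With $r=\lceil\log_\varphi\log n\rceil$, Algorithm 1 has total expected time $O(nC(n)+nQ(n))$. This is the guarantee of Index2Sort with exponentially fewer rounds.

**Learned indexes.** Suppose those costs are guaranteed only for i.i.d. keys and an independent query from the same continuous distribution. On such input, Algorithm 2 attains the same time bound in $2\log_{1+\sqrt2}\log n+O(1)$ rounds. For example, the ESPC index has $C=Q=1$ for a fixed square-integrable density on a bounded interval (Croquevielle et al., 2025), which gives expected time $O(n)$.

## 4 Related Work

### 4.1 Indexes and Sorting

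The closest work is Index2Sort, from which we take the opaque interface and the use of a sorted prefix to bucket later keys. Its analysis and ours use the sampling calculation of Frazer & McKellar (1970). Exponential search trees (Andersson & Thorup, 2007) convert static search structures into dynamic ones, and hence into sequential sorting algorithms. Croquevielle et al. (2026) prove lower bounds on learned indexes themselves. Our lower bounds grant an ideal index and constrain the algorithm that calls it.

### 4.2 Sorting in Rounds

The parallel comparison model is due to Valiant (1975). Sorting in few rounds was developed by Häggkvist & Hell (1981), Alon et al. (1986), and Alon & Azar (1988). Theorem 3.3 adapts the independent-set adversaries of this literature. Random splitters appear in the parallel algorithms of Reischuk (1985), and overlapping successive stages is central to Cole (1988).

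Other probes have also been studied. Brânzei et al. (2020) use queries that compare an item's global rank with a given number, and prove a lower bound with exponent $1+1/r$. Gelles et al. (2024) study one and two rounds of comparators that sort several keys at once. In neither model must an oracle be built from previously sorted keys. That requirement produces the recurrences here.

## 5 Limitations and Future Work

Our lower bounds do not cover algorithms that do arithmetic on keys, inspect the index, or build indexes on possibly unsorted lists. Rounds measure dependence between probes. Parallel running time also depends on bookkeeping and on the index implementation, and we report no experiments.

Index-obliviousness is sufficient for i.i.d. guarantees to transfer, but we do not claim it is necessary. We also assume distinct keys and exact ranks. The optimal trade-off for approximate ranks, or for query costs that grow with index size, is left open.

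## 6 Conclusion

We determined the trade-off between rounds and work for randomized sorting with comparisons and an opaque static index. The logarithmic chain of calls in Index2Sort can be shortened to $\log_\varphi\log n+O(1)$ rounds at linear work, and this is optimal up to the additive constant.

## A Proofs

### A.1 The Upper Bounds

In a uniformly shuffled array, the keys at two fixed positions share a gap of the keys at $k$ other fixed positions with probability $2/(k+2)$. Indeed, this is the probability that they are adjacent in value among the $k+2$ keys. Hence, for a uniform $k$-subset of an ordered $m$-set,
$$\mathbb E[\text{number of pairs sharing a gap}]\le\frac{2}{k+2}\binom m2.\tag{1}$$

**Proof of Theorem 3.1(a).** The invariant holds initially because $T_0=\emptyset$. The lists in step 3 partition $T_t$, so step 4 restores it. Since $T_t\subseteq S_t\subseteq S_{t+1}$, step 4 also determines the order of $T_t$. All constructions are therefore legal. As $S_r$ is the whole input, the last round completes the sort.

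Let $\Phi_t$ count the pairs of input keys sharing a gap of $T_t$. We claim that
$$\mathbb E\Phi_t\le2n^2/n_t\qquad(0\le t<r).$$
This holds for $t=0$ because $n_0<1$.

A pair counted by $\Phi_t$ lies in one gap $g$ of $T_{t-1}$. Step 1 selects either the $k_t$ earliest keys of $g$ or all of $g\cap S_t$. So the pair shares a gap of those $k_t$ earliest keys, or it shares a gap of $S_t$.

Permuting the keys of $g$ among their positions leaves $T_1,\ldots,T_{t-1}$ unchanged, since these keys have always shared a gap and have never been selected. Conditional on these sets, the $k_t$ earliest keys of $g$ thus form a uniform subset of $g$ whenever $|g|\ge k_t$. Applying (1) to both cases gives
$$\mathbb E\Phi_t\le\frac2{k_t+2}\mathbb E\Phi_{t-1}+\frac{n^2}{\lfloor n_t\rfloor+2}\le\frac{n_{t-1}}{2n_t}\cdot\frac{2n^2}{n_{t-1}}+\frac{n^2}{n_t}=\frac{2n^2}{n_t}.$$

For $j=r-t\ge1$, the number of queries in round $t$ is at most
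$$(k_t+1)n_{t+1}\le\frac{6n_tn_{t+1}}{n_{t-1}}=6n2^{e_{j+1}-e_j-e_{j-1}}=6n2^{q+2-j}.$$
These bounds sum to at most $24n2^q$. The last round makes at most $2n^2/n_{r-1}=4n2^q$ expected comparisons. The indexed length is at most $\sum_{t<r}n_t\le n$. ∎

**Proof of Theorem 3.2(a).** The invariant holds initially because $U_r=\emptyset$. Ranks in $U_j$ order every pair of $U_{j-2}$ that does not share a gap. Step 1 therefore sorts every group, and step 2 restores the invariant. Since $U_j$ is the whole input for $j\le0$, the algorithm sorts for both parities of $r$. Its index calls depend only on shuffled positions.

Let $j\ge2$. We have $m_{j-4}\le n2^{4-j}\le w_j$, so step 2 makes at most $g_jm_{j-4}\le2w_j$ queries. The recurrence for $G_j$ gives
$$\frac{m_{j-4}m_{j-2}^2}{m_j}=n^2\,2^{2q+j-2(j-2)-\max(j-4,0)}\le w_j^2.$$
At most $m_{j-2}^2/(2g_j)$ pairs share a group, and each shares a gap of $U_j$ with probability at most $2/m_j$. Step 1 thus makes at most $m_{j-2}^2/(g_jm_j)\le w_j$ expected comparisons.

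For $j=1$, the expected cost is at most $n^2/m_1\le w_1$ by (1). The total is at most $3\sum_{j\ge1}w_j=O(n2^q)$. The indexed length is at most $\sum_{j\ge2}m_{j-2}\le2n$. ∎

### A.2 Proof of Theorem 3.1(b)

Let the keys be i.i.d. uniform in $[0,1]$. Let $W_t$ be the expected number of probes in round $t$, and let $W=\sum_tW_t$. Draw $z$ uniformly from $[0,1/2]$, independently of the keys and coins. We consider only inputs whose keys are distinct and differ from $z$.

A key is *left* or *right* according to its side of $z$. A right key $x$ has *distance* $d_x=x-z$. The *head* of an index is its smallest right key, if it has one. The *source* of a probe is its query key, or its first argument if it is a comparison.

Each probe creates at most one *edge*, and this edge contains its source:

- A comparison of two different right keys joins them.
- A rank query with a right source joins the source to the head, provided the head exists and is a different key.

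A right key is *dead* after round $t$ if it is the larger endpoint of an edge created so far. Otherwise it is *live*, and its *radius* is
$$\rho_t(x)=\min\bigl(\{1-z\}\cup\{d_y:y\text{ is joined to }x\text{ by round }t\}\bigr).$$
All neighbors of a live key are dead. The *state* $\sigma_t$ consists of the coins, $z$, all earlier states, and the identities and values of the left and dead keys.

**Lemma A.1.** *For every $t\ge0$:*

1. *$\sigma_t$ determines all answers through round $t$, and hence all probes and edges through round $t+1$.*
2. *The inputs with state $\sigma_t$ are exactly those with the recorded values and with $d_x\in(0,\rho_t(x))$ for every live $x$. Given $\sigma_t$, these distances are independent and uniform on their intervals.*
3. *If the answers through round $t$ imply $y<x$ for right keys $x,y$, then $x$ is dead after round $t$.*

*Proof.* Part 3 follows from parts 1 and 2 for the same $t$. If $x$ were live, we could move it between $z$ and $y$ without changing the state or the answers.

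Parts 1 and 2 hold for $t=0$. Assume the lemma for $t-1$ and fix $\sigma_{t-1}$, which fixes all edges through round $t$.

Take an input with state $\sigma_t$. Varying each live distance within $(0,\rho_t(x))$ preserves $\sigma_{t-1}$ and the orientation of every edge, so it preserves $\sigma_t$. Conversely, on any input with this state, each live key lies below its neighbors, whose values are recorded. This proves the description in part 2. Given $\sigma_{t-1}$, the unrecorded distances have constant joint density, and there are finitely many possible sets of newly dead keys. By Fubini's theorem, conditioning on that set and its values leaves the uniform distribution on the stated box.

For part 1, the state orders every pair that contains a left key. It also orders the endpoints of each edge: either both values are recorded, or the live endpoint is smaller. This determines all comparisons and all queries with a left source.

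Now consider a query with right source $x$. If there is no head, or if $x$ is at most the head, the answer is the number of left keys in the index. Otherwise $x$ is dead after round $t$. Every right key of the index other than the head was already known to exceed the head, so it is dead by part 3 for $t-1$. The recorded values therefore determine the answer. ∎

**Lemma A.2.** *Let $M$ be a multiset of keys determined by the coins and the answers through round $t$. For every $\delta>0$,*
$$\mathbb E\,|\{x\in M\text{ right}:d_x<\delta\}|\le2\delta\,\mathbb E|M|,\qquad\mathbb E\sum_{\substack{x\in M\\\text{live after }t}}\frac1{\rho_t(x)}\le2\,\mathbb E|M|.$$

*Proof.* The execution does not depend on $z$, whose density is at most 2. This gives the first bound. Conditioning on $\sigma_t$ and dividing by $\delta$ yields $\mathbb E\sum\min(1/\delta,1/\rho_t(x))\le2\mathbb E|M|$, with the sum over the live members of $M$. Let $\delta\downarrow0$ and apply monotone convergence. ∎

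For $a\ge b>0$, call two right keys *$(a,b)$-close* if both distances are below $a$ and at least one is below $b$. Let $B_t(a,b)$ be the event that $a>1/2$ or that some edge created by round $t$ is $(a,b)$-close. Write $P_t(a,b)=\Pr[B_t(a,b)]$. Then $P_0(a,b)=0$ for $a\le1/2$. The definitions also give:

> $(\ast)$ Outside $B_t(a,b)$, every right key of distance below $b$ is live after round $t$ and has radius at least $a$.

Set $\eta=4/n\le1/2$.

**Lemma A.3.** *$P_r(\eta,\eta)\ge1/6$.*

*Proof.* Given the coins and answers, all consistent orders are equally likely. If several remain, the output is correct with probability at most $1/2$. Success probability $2/3$ therefore requires the answers to determine the order with probability at least $1/3$.

The interval $(z,z+\eta)$ contains fewer than two keys with probability
$$(1-\eta)^n+n\eta(1-\eta)^{n-1}\le e^{-4}+4e^{-3.5}<1/6.$$
So with probability at least $1/6$, it contains two keys whose order is implied by the answers. The larger is dead by Lemma A.1(3), and its edge to a smaller right key is $(\eta,\eta)$-close. ∎

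**Lemma A.4.** *For $1\le t\le r$ and $a\ge b\ge c>0$,*
$$P_t(b,c)\le P_{t-1}(a,b)+4W_t\,bc/a.$$

*Proof.* Suppose $B_t(b,c)$ occurs and $B_{t-1}(a,b)$ does not. Then some edge of round $t$ is $(b,c)$-close. By $(\ast)$, both endpoints were live with radius at least $a$ after round $t-1$.

The edges of round $t$ with two such endpoints are determined by $\sigma_{t-1}$. Given this state, such an edge with source $x$ and other endpoint $y$ is $(b,c)$-close with probability at most
$$\frac{2bc}{\rho_{t-1}(x)\rho_{t-1}(y)}\le\frac{2bc}{a}\cdot\frac1{\rho_{t-1}(x)}.$$
Sum over these edges and apply Lemma A.2 to the sources of round $t$. ∎

**Proof of Theorem 3.1(b).** Let $p=(n/8)^{1/(F_{r+2}-1)}\ge1$, and put
$$\eta_t=\eta\,p^{F_{r-t+2}-1}\qquad(0\le t\le r+1).$$
This sequence is nonincreasing, with $\eta_0=1/2$ and $\eta_r=\eta_{r+1}=\eta$. The Fibonacci recurrence gives $\eta_t\eta_{t+1}/\eta_{t-1}=\eta/p$. Apply Lemma A.4 with $(a,b,c)=(\eta_{t-1},\eta_t,\eta_{t+1})$ for $t=1,\ldots,r$. With Lemma A.3, this gives
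$$\frac16\le P_r(\eta,\eta)\le\frac{4\eta}p\sum_tW_t=\frac{16W}{np}.$$
Hence $W\ge np/96\ge n^{1+1/(F_{r+2}-1)}/768$. ∎

### A.3 Proof of Theorem 3.2(b)

We keep the notation of Appendix A.2 and set $P_{-1}=0$.

**Lemma A.5.** *For an index-oblivious algorithm, $1\le t\le r$, and $a\ge s\ge b\ge c>0$,*
$$P_t(b,c)\le P_{t-1}(s,c)+P_{t-2}(a,b)+12W\frac{bc}s+4W\frac{bs}a.$$

*Proof.* For $t=1$, use Lemma A.4 and $P_0(s,b)=P_0(s,c)$. Let $t\ge2$, and suppose $B_t(b,c)$ occurs while neither $B_{t-1}(s,c)$ nor $B_{t-2}(a,b)$ does. Then some edge of round $t$ is $(b,c)$-close. We bound the probability of this event according to the probe that creates the edge.

*Comparisons.* Name the endpoints so that $d_x<c$ and $d_y<b$. By $(\ast)$, $x$ is live after round $t-1$ with radius at least $s$. Given $\sigma_{t-1}$, an ordered pair with such an $x$ satisfies both inequalities with probability at most $(c/s)\Pr[d_y<b\mid\sigma_{t-1}]$. Apply the first bound of Lemma A.2 to the multiset of both arguments of all comparisons in round $t$. The total is at most $4Wbc/s$.

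*Rank queries.* Write $\rho=\rho_{t-2}$. Call a key *wide* if it is live after round $t-2$ with radius at least $a$. By $(\ast)$, both endpoints of the edge are wide.

We claim that any two wide keys $y,y'$ in an index built by round $t$ are joined by an edge of round $t-1$. By Lemma A.1(2), we can make $y<y'$ the two smallest right keys without changing $\sigma_{t-2}$. This leaves the edges through round $t-1$ unchanged. By obliviousness, the same key set is still indexed by round $t$, so the answers through round $t-1$ imply $y<y'$. By Lemma A.1(3), $y'$ dies in round $t-1$. The only smaller right key is $y$, which proves the claim.

For a wide key $y$, let $h(y)$ be the sum of $1/\rho(y')$ over its wide neighbors $y'$ in round $t-1$. Call $y$ *heavy* if $h(y)>1/s$, and *light* otherwise. These notions are determined by $\sigma_{t-2}$. The probability that some heavy key has distance below $b$ is at most
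$$\mathbb E\sum_{y\text{ heavy}}\frac b{\rho(y)}\le bs\,\mathbb E\sum_{y\text{ wide}}\frac{h(y)}{\rho(y)}\le4W\frac{bs}a.$$
For the last step, an edge between wide keys with source $x$ contributes at most $2/(a\rho(x))$ to the sum. Lemma A.2 then applies to the sources of round $t-1$.

It remains to treat queries with a wide source $x$ and an index that contains a light key. By the claim, the wide keys $y$ of such an index satisfy
$$\sum_y\frac1{\rho(y)}\le\frac1s+\frac1a\le\frac2s.$$
By obliviousness, $\sigma_{t-2}$ determines which queries of round $t$ are of this kind, together with their indexed key sets. Given this state, $x$ is $(b,c)$-close to some other wide key of the index with probability at most $4bc/(s\rho(x))$. The sources of rank queries depend only on the coins, so Lemma A.2 applies at time $t-2$ and bounds the total by $8Wbc/s$.

Adding the three contributions proves the lemma. ∎

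To solve this recurrence, define $A(u,v)=(u+v,v)$ and $D(u,v)=(2u+v,u)$. Give $A$ length 1 and $D$ length 2. Inequalities between pairs are coordinatewise.

**Lemma A.6.** *Every composition of these maps of total length $j$ sends $(1,1)$ to a pair at most $(G_j,G_{j-2})$.*

*Proof.* We have $G_j+G_{j-2}\le G_{j+1}$ for $j=0,1,2,3$ by inspection, and for all larger $j$ by the recurrence. In particular, $G$ is nondecreasing. Thus
$$A(G_j,G_{j-2})\le(G_{j+1},G_{j-1}),\qquad D(G_j,G_{j-2})=(G_{j+2},G_j).$$
Both maps are monotone, so induction completes the proof. ∎

**Proof of Theorem 3.2(b).** Put $q=\log n/(G_r-1)-23$. If $q<0$, the claimed bound is $\Omega(n)$ and follows from Theorem 3.1(b). Assume $q\ge0$.

Represent the term $P_{r-j}(\eta2^\beta,\eta2^\gamma)$ by the pair $(\beta,\gamma)$ at *depth* $j$. Start with $(0,0)$ at depth 0. Expand every term of depth $j<r$ by Lemma A.5, using
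$$\lambda=q+j,\qquad s=\eta2^{\beta+\gamma+\lambda},\qquad a=\eta2^{2\beta+\gamma+2\lambda}.$$
The two resulting terms are $(\beta+\gamma+\lambda,\gamma)$ at depth $j+1$ and $(2\beta+\gamma+2\lambda,\beta)$ at depth $j+2$. The condition $\beta\ge\gamma\ge0$ is preserved, so the lemma always applies.

Each expansion adds an error term $16W\eta2^{-q-j}$. There are $F_{j+1}$ terms at depth $j<r$, and $\sum_{j\ge0}F_{j+1}2^{-j}=4$. The errors therefore total at most $256W/(n2^q)$.

We show that all remaining terms vanish. Those at depth $r+1$ vanish by convention. For those at depth $r$, follow the vector $\mathbf v=(\beta+q,\gamma+q)$, which starts at $q(1,1)$. An expansion at depth $i$ replaces it by one of
$$A\mathbf v+(i,0)\le A\bigl(\mathbf v+i(1,1)\bigr),\qquad D\mathbf v+(2i,0)\le D\bigl(\mathbf v+i(1,1)\bigr).$$
Linearity and Lemma A.6 give, at depth $r$,
$$\beta+q\le qG_r+\sum_{i=0}^{r-1}iG_{r-i}\le(q+10)G_r.$$
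Here we used $G_{r-i}\le2^{-\lfloor i/2\rfloor}G_r$ and $\sum_{i\ge0}i2^{-\lfloor i/2\rfloor}=10$. Since $G_r\ge2$,
$$\beta\le\log n+23-13G_r\le\log n-3.$$
Thus $\eta2^\beta\le1/2$, and the term $P_0(\eta2^\beta,\eta2^\gamma)$ is zero.

Lemma A.3 now gives $1/6\le256W/(n2^q)$, so $W=\Omega(n^{1+1/(G_r-1)})$. ∎

### A.4 Proof of Theorem 3.3

For the upper bound, use $k$-way merge sort with $k=\lceil n^{1/r}\rceil$. In each round, index all current runs and query each key in the other runs of its merge. This takes at most $r$ rounds and $rnk\le2rn^{1+1/r}$ work.

For the lower bound, an adversary maintains an ordered partition of the keys, initially with one class. Every order that respects the partition is consistent with its answers. An indexed list therefore has at most one key in each class. Consequently, each probe depends on the order of at most one pair within a class. Regard these pairs as the edges of the current round.

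Split each class into sets $V_1<V_2<\cdots$ by repeatedly removing a maximal independent set. The refined partition determines all answers of the round. A key in $V_i$ has a neighbor in each of $V_1,\ldots,V_{i-1}$, and we give it the label $i-1$. The number of probes in the round is at least the sum of all labels.

After $r$ rounds all classes must be singletons, so the keys have distinct label vectors in $\mathbb Z_{\ge0}^r$. Put
$$K=r\left(\frac{(n/2)^{1/r}}e-1\right).$$
Since $n^{1/r}\ge16$, we have $K\ge rn^{1/r}/9$. The number of vectors with coordinate sum at most $K$ is
$$\binom{\lfloor K\rfloor+r}{r}\le\left(\frac{e(K+r)}r\right)^r=\frac n2.$$
At least $n/2$ keys therefore have label sum greater than $K$. The algorithm makes at least $nK/2\ge rn^{1+1/r}/18$ probes. ∎
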